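# The Price of Data Reuse in Transfer Learning with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage offset learning fits one regression function to pooled data and then corrects it within each group. When both stages use the same sample, Ren et al. (2026) obtain the rate $\phi_n/\pi+\phi_{\ell,n}$ for deep ReLU networks, where $\pi$ is the proportion of the target group and $\phi_n,\phi_{\ell,n}$ are the rates of the two stages. They conjecture that the factor $1/\pi$ can be removed. We determine what replaces it. The same estimator attains $T(\phi_n)+\phi_{\ell,n}$ up to logarithms, with no overlap assumption, where $T(\alpha)$ is the largest power of a level-$\alpha$ test for group membership based on one covariate–response pair. This bound is sharp for every power function. The conjectured rate follows for Laplace or logistic errors shared by the groups, and up to a factor $n^{o(1)}$ for Gaussian errors. In general, however, the conjecture is false, and the estimator can be inconsistent. Randomly rounding the first-stage responses restores the minimax rate without splitting the sample.

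## 1 Introduction

A small group of observations can be modelled more accurately with help from related groups. A common approach is to pretrain a flexible model on all the data and then adjust it on the group of interest. That group's observations are used twice, so the adjustment is fitted to residuals that pretraining may already have distorted. This paper quantifies the resulting loss.

We observe independent copies $(x_i,y_i,z_i)_{i=1}^n$ of $(X,Y,Z)\in[0,1]^d\times\mathbb R\times\{1,\dots,L\}$, with
$$y_i=g_{z_i}(x_i)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid x_i,z_i)=0 .$$
The mean of group $\ell$ is $g_\ell=\bar f+G_\ell$, where $\bar f(x)=\mathbb E(Y\mid X=x)$ is the overall mean and $G_\ell$ is the offset. Ren et al. (2026) estimate $\bar f$ by pooled least squares and $G_\ell$ by least squares on the residuals of group $\ell$.

For ReLU networks under hierarchical composition models, their main result (Theorems 3.2 and 3.4) bounds the squared error by $\phi_n/\pi+\phi_{\ell,n}$ up to logarithms, where $\pi=\mathbb P(Z=\ell)$. This is uninformative once $\pi\le\phi_n$. They obtain $\phi_n+\phi_{\ell,n}$ under sample splitting, and their Remark 3.9 conjectures the same rate without it.

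We make four contributions.

**A Sharper General Bound.** For arbitrary function classes, Theorem 3.2 bounds the cost of reuse by the power function $T$ of a test for group membership. The estimator is unchanged. Neither overlap nor a complexity condition on the first-stage class at the group sample size is needed.

**Faster Rates for ReLU Networks.** Theorem 3.6 replaces $\phi_n/\pi$ by $T(\phi_n)$, which is never larger. Under the standard error distributions of Corollary 3.7, the first-stage term no longer depends on $\pi$.

**Matching Lower Bounds.** Theorem 3.8 and Corollary 3.10 show that $T(\phi_n)+\phi_{\ell,n}$ is the worst-case rate of the estimator for every power function. In particular, the conjecture fails, even with uniform covariates and constant group means.

**Optimal Estimation Without Splitting.** Corollary 3.11 attains the minimax rate for any bounded error distribution, with all target observations used in both stages.

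The table compares first-stage terms under overlap, ignoring logarithms.

| Setting | Ren et al. (2026) | This paper |
|---|---|---|
| Common Laplace or logistic errors | $\phi_n/\pi$ | $\phi_n$ |
| Common Gaussian errors | $\phi_n/\pi$ | $\phi_n e^{C\sqrt{\log n}}$ |
| General errors | $\phi_n/\pi$ | $T(\phi_n)$, sharp |
| Risk averaged over all $L$ groups | $L\phi_n$ | $\phi_n$ |

### 1.1 Related Literature

**Transfer Learning.** Offset methods with series and kernel estimators were studied by Wang et al. (2016) and Du et al. (2017). Minimax rates were obtained by Cai and Pu (2024) for smooth functions, and by Chai et al. (2026) for network fine-tuning under composition models. Those works start from separate source and target samples, and their estimators differ from the pooled one. Under covariate shift, tails of the density ratio are used to transfer out-of-sample risk (Ma et al., 2023; Xu et al., 2025). We must transfer in-sample error, for which the relevant ratio also involves the response.

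**Data Reuse.** Bias from reuse is usually avoided through cross-fitting (Chernozhukov et al., 2018), stability (Chen et al., 2022), or added noise (Dwork et al., 2015). Our main bound assumes none of these. The function $1-T$ is the trade-off function of Dong et al. (2022), and our rounding step is a form of randomized response (Warner, 1965).

**Deep Networks.** We use the approximation theory of Kohler and Langer (2021) and the offset Rademacher technique of Liang et al. (2015). Sagawa et al. (2020) observed that large models can memorize minority groups. Our lower bound exploits this effect through a variant of the bit-extraction network of Vardi et al. (2022); see also Yang and Yang (2026).

### 1.2 Notation

Write $\pi_k=\mathbb P(Z=k)$. For the target group $\ell$, put $\pi=\pi_\ell$, $m=n\pi$ and $I=\{i:z_i=\ell\}$. Let $\|f\|^2=\mathbb Ef(X)^2$ and $\|f\|_\ell^2=\mathbb E[f(X)^2\mid Z=\ell]$. An average over $N$ sample points is written $P_N$. The truncation of $f$ to $[-A,A]$ is $f_A$, and $\mathcal F_A=\{f_A/(2A):f\in\mathcal F\}$.

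The constants $c,C>0$ may change between lines. They are universal in Theorem 3.2 and the lemmas. Elsewhere they may depend on fixed model and architecture constants, but never on $n$, $\pi$ or $L$. All suprema are assumed measurable.

### 1.3 Outline

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Definitions and proofs are in the appendices.

## 2 Methodology

Given function classes $\mathcal F,\mathcal F_\ell$ and truncation levels $A,B$, the estimator of Ren et al. (2026) is
$$
\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n(y_i-f(x_i))^2,\qquad
\hat h\in\arg\min_{h\in\mathcal F_\ell}\sum_{i\in I}(y_i-\hat f_A(x_i)-h(x_i))^2,\qquad
\hat g_\ell=\hat f_A+\hat h_B. \tag{1}
$$
Each minimum need only be attained to within $1/n$, so solutions exist. The pooled fit $\hat f$ is a measurable function of $(x_i,y_i)_{i\le n}$; in particular, it does not use group labels to break ties.

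### 2.1 Deep ReLU Networks

Let $\mathcal F(M,\nu)$ be the class of fully connected ReLU networks of depth $M$ and width $\nu$. For a set $\mathcal P$ of smoothness–dimension pairs and a sample size $s$, let
$$\phi(s,\mathcal P)=\max_{(p,K)\in\mathcal P}s^{-2p/(2p+K)} .$$
We use either of the two architectures of Kohler and Langer (2021) and Ren et al. (2026):
$$
(M,\nu)=\Big(\lceil c_3\log s\rceil,\ \big\lceil c_4\sqrt{s\phi(s,\mathcal P)}\big\rceil\Big)
\quad\text{or}\quad
\Big(\big\lceil c_3\sqrt{s\phi(s,\mathcal P)}\log s\big\rceil,\ \lceil c_4\rceil\Big), \tag{2}
$$
where $c_3,c_4$ are sufficiently large constants. The first stage takes $(s,\mathcal P)=(n,\mathcal P_0)$ and the second takes $(m,\mathcal P_\ell)$. Set $\phi_n=\phi(n,\mathcal P_0)$ and $\phi_{\ell,n}=\phi(m,\mathcal P_\ell)$.

## 3 Theory

We state the results for bounded responses. Remark 3.4 covers unbounded errors.

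**Assumption 3.1.** $A\ge1$ and $|Y|\le\min\{A,B-A\}$.

### 3.1 General Result

Define the *power function* of group $\ell$ by
$$
T(\alpha)=\sup\big\{\mathbb E[\psi(X,Y)\mid Z=\ell]\ :\ 0\le\psi\le1,\ \mathbb E\psi(X,Y)\le\alpha\big\}.
$$
This is the ROC curve for testing the pooled law of $(X,Y)$ against its law in group $\ell$. The likelihood ratio of that problem is
$$\Lambda(x,y)=\mathbb P(Z=\ell\mid X=x,Y=y)/\pi\le1/\pi .$$
Mixtures of tests are tests, so $T$ is concave. It is also nondecreasing with $T(0)=0$. Hence
$$
T(\alpha)\le\|\Lambda\|_\infty\,\alpha\le\alpha/\pi,\qquad T(a\alpha)\le aT(\alpha)\quad(a\ge1). \tag{3}
$$

For a class $\mathcal U$ bounded by one, let $\eta_N(t)$ and $\eta_N^\infty(t)$ be its log covering numbers at radius $t$ in the empirical $L_2$ and maximum norms, maximized over all choices of $N$ points. Define
$$
\mathfrak c_N(\mathcal U)=\inf_{0<\delta\le1}\Big\{\delta^2+\frac{1+\eta_N(\delta)}N+\frac1{\sqrt N}\int_{\delta^2}^{\delta}\sqrt{\eta_N(t)}\,dt\Big\},
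$$
$$
\mathfrak d_N(\mathcal U)=\inf_{0<s\le1}\Big\{s^2+\frac1N\int_s^1t\,\eta_{2N}^\infty(t/4)\,dt\Big\}.
$$
The first is the usual estimation error of least squares. The second measures how much of a sample the class can memorize. Taken separately, the two stages have the rates
$$
r_n=\inf_{f\in\mathcal F}\|f-\bar f\|^2+A^2\mathfrak c_n(\mathcal F_A),\qquad
r_{\ell,n}=\inf_{h\in\mathcal F_\ell}\|h-G_\ell\|_\ell^2+B^2\max_{m/2\le N\le2m}\mathfrak c_N(\mathcal F_{\ell,B}).
$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $m\ge1$.*

*(i) The estimator (1) satisfies*
$$
\mathbb E\|\hat g_\ell-g_\ell\|_\ell^2\le C\big\{r_{\ell,n}+A^2\,T(r_n/A^2)\big\}.
$$

*(ii) If $\mathbb P(Z=\ell\mid X)\le\kappa\pi$, it also satisfies*
$$
\mathbb E\|\hat g_\ell-g_\ell\|_\ell^2\le C\Big\{r_{\ell,n}+\kappa r_n+A^2\max_{m/2\le N\le2m}\min\big(\mathfrak c_N(\mathcal F_A),\mathfrak d_N(\mathcal F_A)\big)\Big\}.
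$$

*(iii) If $n\pi_k\ge1$ for every $k$, then*
$$
\sum_{k=1}^L\pi_k\,\mathbb E\|\hat g_k-g_k\|_k^2\le C\Big\{r_n+\sum_{k=1}^L\pi_kr_{k,n}\Big\}.
$$

The idea behind (i) is as follows. The first stage makes a total squared error of order $nr_n$ on the sample. It can harm group $\ell$ by concentrating this error on that group's observations. Since it does not see the labels, it must recognize those observations from $(x_i,y_i)$, and $T$ limits how well it can do so.

**Remark 3.3 (Comparison).** Under the overlap assumption of Ren et al. (2026), $\kappa=O(1)$ and the norms $\|\cdot\|$ and $\|\cdot\|_\ell$ are equivalent. Their Theorem 3.2 contains a term $\delta^2$, where $\delta$ satisfies an entropy-integral condition for each class at the group sample size. These conditions imply $\mathfrak c_N(\mathcal F_{\ell,B})+\mathfrak c_N(\mathcal F_A)\lesssim\delta^2$. Their bound therefore corresponds to the first branch of the minimum in (ii), up to powers of the truncation levels.

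The second branch can be much smaller. Suppose $\mathcal F$ consists of the functions $[0,1]\to[-1,1]$ of total variation at most one, $\bar f\in\mathcal F$, and $A$ is constant. The classical bound $\eta_N(t)\lesssim1/t$ gives $r_n\lesssim n^{-2/3}$. Rounding the two monotone parts of each function and counting jump positions gives $\eta_N^\infty(t)\lesssim t^{-1}\log(2N)$. The first stage thus contributes $n^{-2/3}+\log(2m)/m$, in place of $m^{-2/3}$.

**Remark 3.4 (Unbounded errors).** Let $A\ge1$. Suppose that some $U\le\min\{A,B-A\}$ satisfies
$$n\mathbb P(|Y|>U)\to0,\qquad \mathbb E[|Y|\mathbf 1\{|Y|>U\}\mid X,Z]\le n^{-1/2}.$$
For bounded means and sub-exponential errors, $U=C\log n$ works. The bounds of Theorems 3.2 and 3.6 then hold as $O_{\mathbb P}$ statements.

To see this, replace $Y$ by its truncation at $U$. With probability tending to one, the sample is unchanged. The group means and the overall mean move by at most $n^{-1/2}$, and $1/n\lesssim\min(r_n,r_{\ell,n})$. Finally, truncation cannot increase $T$.

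### 3.2 Rates for Deep ReLU Networks

**Assumption 3.5.** $\bar f\in\mathcal H(l_0,\mathcal P_0)$ and $G_\ell\in\mathcal H(l_1,\mathcal P_\ell)$, the hierarchical composition classes of Appendix A.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.5 hold, use the networks (2), and let $m\to\infty$. For all large $n$,*
$$
\mathbb E\|\hat g_\ell-g_\ell\|_\ell^2\le C\big\{A^2\,T(\phi_n)\log^4n+B^2\phi_{\ell,n}\log^4m\big\}.
$$

By (3), this implies the rate $\phi_n/\pi+\phi_{\ell,n}$ without any overlap assumption. For standard error distributions it gives much more.

**Corollary 3.7.** *Let Assumption 3.5 hold and use the networks (2). Suppose that $m\to\infty$, $\mathbb P(Z=\ell\mid X)\le\kappa\pi$ and $\max_k\|g_k\|_\infty\le b$, for constants $\kappa,b$. Take $B=2A$, with $A$ a sufficiently large multiple of $\log n$.*

*(a) Suppose the errors are independent of $(X,Z)$, with a fixed sub-exponential density whose logarithm is Lipschitz, such as the Laplace or logistic density. Then*
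$$\|\hat g_\ell-g_\ell\|_\ell^2=O_{\mathbb P}\big((\phi_n+\phi_{\ell,n})\log^6n\big).$$
*The same holds for binary responses whose success probabilities are bounded away from $0$ and $1$.*

*(b) If the errors are $N(0,\sigma^2)$ with fixed $\sigma>0$ and independent of $(X,Z)$, then*
$$\|\hat g_\ell-g_\ell\|_\ell^2=O_{\mathbb P}\big(\phi_ne^{C\sqrt{\log n}}+\phi_{\ell,n}\log^6n\big).$$

Gaussian errors are the case simulated by Ren et al. (2026). In the example of their Remark 3.10, $\phi_n=n^{-1/6}$ and $\phi_{\ell,n}=m^{-3/7}$. At $\pi=n^{-1/2}$, their bound without splitting diverges, whereas (b) gives $n^{-1/6+o(1)}$.

### 3.3 Lower Bounds

We next show that the dependence on $T$ belongs to the estimator and not to the proof. In this subsection $L=2$ and $\ell=1$.

**Theorem 3.8.** *Use the networks (2), with $A\ge1$ and $A+1\le B\le n$. Let $\pi=\pi(n)\le1/2$ satisfy $m\to\infty$. Let $\lambda=\lambda(n)\in[2,1/\pi]$ satisfy $\lambda\phi_n\ge\phi_{1,n}$, and put $\theta=\min\{1,\lambda\phi_n\}$.*

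*For all large $n$, there is a distribution with $X$ uniform and independent of $Z$, $|Y|\le1$, constant group means, and*
$$T(\alpha)\le\tfrac32\alpha+\lambda\min\{\alpha,\phi_n\},$$
*under which every choice of minimizers in (1) satisfies*
$$
\mathbb P\Big(\|\hat g_1-g_1\|^2\ge c\max\{\theta^2,\ \theta/\log^4n\}\Big)\ge\tfrac12 .
$$

These distributions satisfy the assumptions of Ren et al. (2026). Taking $\lambda=1/\pi$ disproves their conjecture: whenever $\phi_n/\pi$ is the dominant term and is at most one, it is attained up to logarithms. If $\pi\le\phi_n$, the estimator is inconsistent, although the sample mean of the target group has squared error $O_{\mathbb P}(1/m)$.

The next bound applies to all estimators. Its proof is the classical hypercube argument, and Chai et al. (2026) give a related two-sample result.

**Proposition 3.9.** *Let $\pi\le1/2$ and $m\ge1$, and suppose the maxima defining $\phi_n$ and $\phi_{1,n}$ are attained at pairs with $K\le d$. Consider the distributions satisfying Assumption 3.5 for which $X$ is uniform and independent of $Z$, $|Y|\le1$, and $\Lambda\le3$. Over this class, every estimator of $g_1$ has worst-case risk at least $c(\phi_n+\phi_{1,n})$.*

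**Corollary 3.10.** *Under the conditions of Proposition 3.9, let $m\to\infty$ and fix $A\ge1$ and $B\ge A+1$. Let $T_0:[0,1]\to[0,1]$ be concave and nondecreasing, possibly depending on $n$, with $\alpha\le T_0(\alpha)\le\alpha/\pi$. Then, for large $n$, the network estimator satisfies*
$$
\frac{c\{T_0(\phi_n)+\phi_{1,n}\}}{\log^4n}\le\sup\mathbb E\|\hat g_1-g_1\|_1^2\le C\{T_0(\phi_n)+\phi_{1,n}\}\log^4n .
$$
*The supremum is over distributions with $\mathbb P(Z=1)=\pi$ that satisfy Assumption 3.5, $|Y|\le1$ and $T\le3T_0$ on $[0,1]$.*

### 3.4 Randomized First-Stage Estimator

Theorem 3.2 suggests hiding group membership from the first stage. Suppose $|Y|\le A/2$ and $B\ge2A\ge2$. Independently for each $i$, draw $y_i^*\in\{-A,A\}$ with
$$\mathbb P(y_i^*=A\mid\text{data})=\tfrac12(1+y_i/A).$$
Compute $\hat f$ from $(x_i,y_i^*)_{i\le n}$, and keep the original responses in the second stage. Call the result $\hat g_\ell^*$.

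**Corollary 3.11.** *If $m\ge1$ and $\mathbb P(Z=\ell\mid X)\le\kappa\pi$, then $\mathbb E\|\hat g_\ell^*-g_\ell\|_\ell^2\le C(\kappa r_n+r_{\ell,n})$. In the setting of Theorem 3.6, this is at most*
$$C\big(\kappa A^2\phi_n\log^4n+B^2\phi_{\ell,n}\log^4m\big).$$

Here the error distribution may depend arbitrarily on the covariates and the group. Under the conditions of Proposition 3.9, with $\kappa,A,B$ constant, the rate is minimax up to logarithms.

## 4 Conclusion

The cost of reusing a group's data after pooled pretraining is governed by how easily its observations can be recognized. For ReLU networks this gives the sharp rate $T(\phi_n)+\phi_{\ell,n}$, whose two extremes are the rates conjectured and proved by Ren et al. (2026).

We have not determined whether networks actually incur the factor $e^{C\sqrt{\log n}}$ under Gaussian errors, and we have not optimized the logarithms. Our results, like theirs, concern global least squares fits. Networks trained by gradient descent need a separate analysis.

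## Appendix A. Hierarchical Composition Models

Write $p=q+s$, with $q$ a nonnegative integer and $0<s\le1$. A *$(p,K)$-component* is a Lipschitz function on $\mathbb R^K$ whose partial derivatives up to order $q$ are bounded, and whose derivatives of order $q$ are $s$-Hölder.

Let $\mathcal P\subset[1,\infty)\times\mathbb Z^+$ be finite. The class $\mathcal H(0,\mathcal P)$ consists of the coordinate maps. The class $\mathcal H(l,\mathcal P)$ consists of the functions $u(f_1,\dots,f_K)$, where $u$ is a $(p,K)$-component, $(p,K)\in\mathcal P$, and each $f_j\in\mathcal H(l-1,\mathcal P)$.

The levels $l_0,l_1\ge1$ are fixed. So are the bounds on the components, which we take large enough that a coordinate projection of the unit cube extends to a component.

## Appendix B. Proofs

### B.1 Preliminaries

We use the following published results.

**(F1)** Let $\mathcal V\subset\mathbb R^N$ lie in the ball of radius $\delta$ about zero and have log covering numbers $\eta(t)$, in the norm $\|v\|_N^2=N^{-1}\sum_i v_i^2$. For independent Rademacher signs $\sigma_i$ and $0<\alpha\le\delta$,
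$$\mathbb E\sup_{v\in\mathcal V}\frac1N\sum_i\sigma_iv_i\le4\alpha+\frac{12}{\sqrt N}\int_\alpha^\delta\sqrt{\eta(t)}\,dt .$$
This is the truncated Dudley bound (Srebro et al., 2010).

**(F2)** For large $s$, each member of $\mathcal H(l,\mathcal P)$ is within $C\sqrt{\phi(s,\mathcal P)}$, uniformly on $[0,1]^d$, of a network with either architecture in (2). See Kohler and Langer (2021), Theorem 3 and the proof of Theorem 1.

**(F3)** The pseudo-dimension of $\mathcal F(M,\nu)$ is at most $CM^2\nu^2\log(M\nu)$ (Bartlett et al., 2019). Our two network classes therefore have pseudo-dimensions at most
$$D=Cn\phi_n\log^3n,\qquad D_\ell=Cm\phi_{\ell,n}\log^3m .$$
Truncation does not increase them.

**(F4)** A class of pseudo-dimension at most $D$, with values in an interval of length one, satisfies $\eta_N(t)\le\eta_N^\infty(t)\le D\log(1+N/t)$ (Anthony and Bartlett, 1999, Theorem 12.2). For $D\ge1$, taking $\delta=1/N$ gives $\mathfrak c_N\le CD\log(2N)/N$.

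### B.2 Auxiliary Lemmas

**Lemma B.1.** *Let $\xi_1,\dots,\xi_N\in[-1,1]$ be independent and centered. Let $\mathcal V\subset\mathbb R^N$, $0<a\le1$, and $W=\sup_{v\in\mathcal V}N^{-1}\sum_i(\xi_iv_i-av_i^2)$.*

*(a) If $\mathcal V$ is finite, then $\mathbb EW\le\log|\mathcal V|/(2aN)$.*

*(b) If $\mathcal V$ has log covering numbers $\eta(t)$ in $\|\cdot\|_N$, then for $0<\delta\le1$,*
$$\mathbb EW\le5\delta^2+\frac{\eta(\delta)}{aN}+\frac{17}{\sqrt N}\int_{\delta^2}^\delta\sqrt{\eta(t)}\,dt.$$

*Proof.* Hoeffding's lemma gives $\mathbb E\exp\{2a\sum_i(\xi_iv_i-av_i^2)\}\le1$ for each $v$. Summing over $v$ and applying Jensen's inequality proves (a).

For (b), let $v'$ be the point nearest to $v$ in a minimal $\delta$-cover. Since $\|v\|_N^2\ge\frac12\|v'\|_N^2-\delta^2$,
$$
W\le\max_{v'}\frac1N\sum_i\Big(\xi_iv_i'-\frac a2v_i'^2\Big)+\delta^2+\sup_v\frac1N\sum_i\xi_i(v_i-v_i').
$$
Part (a) bounds the first term. For the last, write $\xi_i=\mathbb E(\sigma_i\mid\xi_i)$ with independent Rademacher signs, and replace $\xi_i$ by $\sigma_i$ using Jensen's inequality. The set $\{v-v'\}$ has radius at most $\delta$, and its log covering numbers are at most $\eta(t)+\eta(\delta)\le2\eta(t)$ for $t\le\delta$. Apply (F1) with $\alpha=\delta^2$. ∎

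Part (b) of the next lemma is a level-set variant of the optimistic bounds of Srebro et al. (2010).

**Lemma B.2.** *Let $x_1,\dots,x_N$ be i.i.d. from $Q$, and let $\mathcal U$ be bounded by one.*

*(a) Both $\mathbb E\sup_u(Qu^2-2P_Nu^2)$ and $\mathbb E\sup_u(P_Nu^2-2Qu^2)$ are at most $C\mathfrak c_N(\mathcal U)$.*

*(b) $\mathbb E\sup_u(P_Nu^2-12Qu^2)\le4\mathfrak d_N(\mathcal U)$.*

*Proof.* Let $P_N'$ be the average over an independent sample $x_1',\dots,x_N'$. By Jensen's inequality, both quantities in (a) are at most $\mathbb E\sup_u(P_N'u^2-2P_Nu^2)$. Write
$$P_N'-2P_N=\tfrac32(P_N'-P_N)-\tfrac12(P_N'+P_N)$$
and swap each pair $x_i,x_i'$ at random. This gives the upper bound
$$
\mathbb E\sup_u\frac1N\sum_i\big(3\sigma_iu(x_i)^2-u(x_i)^2\big)\le6\,\mathbb E\sup_u\frac1N\sum_i\Big(\sigma_iv_i-\frac23v_i^2\Big),\qquad v_i=\frac{u(x_i)^2}2 .
$$
The map $u\mapsto u^2/2$ is 1-Lipschitz on $[-1,1]$, so Lemma B.1(b) proves (a).

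For (b), define
$$W_t=\sup_u\big\{P_N(|u|>t)-3Q(|u|>t/2)\big\}.$$
Replace $Q$ by $P_N'$ using Jensen's inequality, and condition on the unordered pairs $\{x_i,x_i'\}$. Take a $t/4$-cover in the maximum norm on these $2N$ points. If $v$ approximates $u$ in this cover, then at those points
$$\mathbf 1\{|u|>t\}\le\mathbf 1\{|v|>3t/4\}\le\mathbf 1\{|u|>t/2\}.$$
Let $e_i,e_i'$ be the middle indicator at $x_i,x_i'$. Then $e_i-3e_i'\le2(e_i-e_i')-(e_i-e_i')^2$, and swapping the pair changes the sign of $e_i-e_i'$. Lemma B.1(a) gives $\mathbb EW_t\le2\eta_{2N}^\infty(t/4)/N$. Finally, for every $u$ and $s$,
$$
P_Nu^2\le s^2+\int_s^12t\,P_N(|u|>t)\,dt\le s^2+12Qu^2+\int_s^12t\,W_t\,dt .
$$
Taking the supremum and expectations proves (b). ∎

**Lemma B.3.** *Let $(x_i,w_i)_{i\le N}$ be i.i.d. with $x_i\sim Q$, $|w_i|\le B$, $B\ge1$, and $\mathbb E(w_i\mid x_i)=G(x_i)$. Let $\Delta_i$ be arbitrary random variables with $|w_i-\Delta_i|\le B$. If $\hat h$ minimizes $\sum_i(w_i-\Delta_i-h(x_i))^2$ over $\mathcal G$ to within one, then*
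$$
\mathbb E\big[(Q+P_N)(\hat h_B-G)^2\big]\le C\Big\{\inf_{h\in\mathcal G}Q(h-G)^2+B^2\mathfrak c_N(\mathcal G_B)+\mathbb E\frac1N\sum_i\Delta_i^2\Big\}.
$$

*Proof.* Fix a square-integrable $h_0\in\mathcal G$. Put $u=\hat h_B-G$, $u_0=h_0-G$ and $\xi_i=w_i-G(x_i)$. Truncation does not increase the loss, so
$$P_N(\xi-\Delta-u)^2\le P_N(\xi-\Delta-u_0)^2+1/N .$$
Expand, and use $-2\Delta u\le u^2/2+2\Delta^2$ and $2\Delta u_0\le u_0^2+\Delta^2$. This yields
$$
\tfrac14P_Nu^2\le\big\{2P_N\xi u-\tfrac14P_Nu^2\big\}+2P_Nu_0^2-2P_N\xi u_0+3P_N\Delta^2+1/N .
$$
The term $P_N\xi u_0$ has mean zero. Bound the term in braces by its supremum over the class, and divide $\xi$ and $u$ by $2B$. Lemma B.1(b), applied given the covariates with $a=1/8$, bounds its expectation by $CB^2\mathfrak c_N(\mathcal G_B)$. This controls $\mathbb EP_Nu^2$, and Lemma B.2(a) then controls $\mathbb EQu^2$. ∎

**Lemma B.4.** *Let $n\ge2$, and let $t_1,\dots,t_n\in[0,1)$ have pairwise distances at least $n^{-3}$. Mark at most $a^2b^2$ of them, where $a,b$ are positive integers. Some ReLU network of width at most $Ca$ and depth at most $Cb\log n$ equals one at the marked points and zero at the others.*

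*Proof.* Assume that some point is marked. Only finitely many inputs matter, so threshold gates are available exactly: on any finite set,
$$\mathbf 1\{s\ge0\}=(s/\varepsilon+1)_+-(s/\varepsilon)_+$$
for small $\varepsilon>0$. Two ReLU units also carry any real number to the next layer.

Let $J=\lceil3\log_2n\rceil+1$. Split the marked points into at most $ab$ consecutive blocks of at most $ab$ points. Partition $[0,1)$ into intervals containing one block each. Pad each block by repetition and arrange it as $a$ lists of length $b$. Encode each list as the dyadic number obtained by concatenating the first $J$ binary digits of its entries.

Let $w_j(t)$ be the code of the $j$th list in the block whose interval contains $t$. The step functions $w_1,\dots,w_a$ share fewer than $ab$ jump points. By evaluating $a$ thresholds per layer and keeping $a$ running sums, we compute them all with width $O(a)$ and depth $O(b)$.

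Now decode the $w_j$ in parallel, by repeating $\beta=\mathbf 1\{w\ge1/2\}$ and $w\leftarrow2w-\beta$. Each run of $J$ digits gives the truncation $q$ of one marked point. After each run, add
$$\mathbf 1\{t-q\ge0\}-\mathbf 1\{t-q\ge2^{-J}\}$$
to a counter. This takes width $O(a)$ and depth $O(bJ)$.

By separation, the only $t_i$ in $[q,q+2^{-J})$ is that marked point. The total count is therefore at least one at marked points and zero at the others. A final threshold completes the network. ∎

### B.3 Proof of Theorem 3.2

Put $\Delta=\hat f_A-\bar f$, so that $|\Delta|\le2A$. Lemma B.3, applied to the pooled sample with no perturbation, gives
$$
\mathbb E\|\Delta\|^2+\mathbb E\frac1n\sum_{i=1}^n\Delta(x_i)^2\le Cr_n. \tag{4}
$$

Let $\Omega=\{m/2\le|I|\le2m\}$. By Chebyshev's inequality, $\mathbb P(\Omega^c)\le4/m$. Thus $\Omega^c$ contributes at most $16B^2/m\le Cr_{\ell,n}$ to $\mathbb E\|\hat h_B-G_\ell\|_\ell^2$.

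Given the labels, the pairs indexed by $I$ are i.i.d. from group $\ell$. On $\Omega$, apply Lemma B.3 conditionally, with $w_i=y_i-\bar f(x_i)$ and $\Delta_i=\Delta(x_i)$. Its boundedness conditions follow from Assumption 3.1. Since $\hat g_\ell-g_\ell=\Delta+\hat h_B-G_\ell$, we obtain
$$
\mathbb E\|\hat g_\ell-g_\ell\|_\ell^2\le C\Big\{r_{\ell,n}+\mathbb E\|\Delta\|_\ell^2+\frac1m\mathbb E\Big[\mathbf 1_\Omega\sum_{i\in I}\Delta(x_i)^2\Big]\Big\}. \tag{5}
$$

*Part (i).* Define two deterministic tests with values in $[0,1]$:
$$
\psi_1(x,y)=\frac{\mathbb E\Delta(x)^2}{4A^2},\qquad
\psi_2(x,y)=\frac1{4A^2n}\sum_{i=1}^n\mathbb E\big[\Delta(x_i)^2\mid x_i=x,\ y_i=y\big].
$$
By (4), both have level at most $Cr_n/A^2$. The power of $\psi_1$ is $\mathbb E\|\Delta\|_\ell^2/(4A^2)$.

The function $\Delta$ is determined by $\mathcal D=(x_j,y_j)_{j\le n}$, and independence of the observations gives
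$$\mathbb P(z_i=\ell\mid\mathcal D)=\pi\Lambda(x_i,y_i). \tag{6}$$
Consequently,
$$
\frac1m\mathbb E\sum_{i\in I}\Delta(x_i)^2
=\frac1n\sum_{i=1}^n\mathbb E\big[\Lambda(x_i,y_i)\Delta(x_i)^2\big]
=4A^2\,\mathbb E[\psi_2(X,Y)\mid Z=\ell].
$$
Each of the last two terms in (5) is therefore at most $4A^2T(Cr_n/A^2)$. Now apply (3).

*Part (ii).* The hypothesis gives $\mathbb E\|\Delta\|_\ell^2\le\kappa\mathbb E\|\Delta\|^2\le C\kappa r_n$. Given the labels, with $|I|=N$, apply both parts of Lemma B.2 to the class $\{(f_A-\bar f)/(2A):f\in\mathcal F\}$. This gives
$$
\mathbb E\Big[\frac1N\sum_{i\in I}\Delta(x_i)^2-12\|\Delta\|_\ell^2\ \Big|\ z_1,\dots,z_n\Big]\le CA^2\min\big(\mathfrak c_N(\mathcal F_A),\mathfrak d_N(\mathcal F_A)\big).
$$
Substitute into (5), using $N\le2m$ on $\Omega$.

*Part (iii).* Multiply (5) by $\pi_\ell$ and sum over $\ell$. The last two terms sum to at most the left side of (4). ∎

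### B.4 Proofs of Theorem 3.6 and Corollary 3.7

By (F2)–(F4), $r_n\le CA^2\phi_n\log^4n$ and $r_{\ell,n}\le CB^2\phi_{\ell,n}\log^4m$. Theorem 3.6 follows from Theorem 3.2(i) and (3).

For the corollary, Remark 3.4 reduces the problem to bounding $T$. If the errors have a common density $q$, Bayes' formula with $e=y-g_\ell(x)$ gives
$$
\Lambda(x,y)\le\frac{\kappa\,q(e)}{\sum_k\mathbb P(Z=k\mid X=x)\,q(y-g_k(x))}\le\kappa\sup_{|s|\le2b}\frac{q(e)}{q(e+s)} .
$$
If $\log q$ is Lipschitz, this is bounded by a constant. For binary responses, the corresponding ratio of probabilities is also bounded. In both cases $T(\alpha)\le C\alpha$, which proves (a).

In the Gaussian case, $\Lambda\le\kappa\exp\{(2b|e|+2b^2)/\sigma^2\}$. Split the power of a level-$\alpha$ test according to whether $|e|\le t$:
$$
T(\alpha)\le\kappa\alpha\,e^{(2bt+2b^2)/\sigma^2}+2e^{-t^2/(2\sigma^2)} .
$$
Take $\alpha=\phi_n\ge1/n$ and $t=\sigma\sqrt{2\log n}$. Then $T(\phi_n)\le\phi_ne^{C\sqrt{\log n}}$, and this factor absorbs the powers of $\log n$. This proves (b). ∎

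### B.5 Proof of Theorem 3.8

**Construction.** For a large constant $C_0$, set
$$
\rho=\min\{1,C_0\theta\log^4n\},\qquad\gamma=\frac{\theta}{20\rho},\qquad\mu=\frac\gamma\lambda,\qquad S=\{x:x^{(1)}<\rho\}.
$$
Then $1/(20C_0\log^4n)\le\gamma\le1/20$ and $\mu\le1/40$. Let
$$g_1\equiv\gamma,\qquad g_2\equiv(\mu-\pi\gamma)/(1-\pi).$$
Since $2\le\lambda\le1/\pi$, we have $0\le g_2\le\gamma$ and $\bar f\equiv\mu$.

Given $Z=k$ and $X\in S$, let $Y$ be Bernoulli with mean $g_k$. Given $Z=k$ and $X\notin S$, let $Y\in\{-2\gamma,2\gamma\}$ have mean $g_k$. Call an observation with $Y=1$ a *spike*.

Direct calculation gives $\Lambda=\lambda$ at spikes and $\Lambda\le3/2$ elsewhere. In group 1, spikes have probability $\rho\gamma\le\lambda\phi_n$. The stated bound on $T$ follows.

On $S$, the whole target mean comes from the spikes. We show that the first stage memorizes them and leaves the second stage almost nothing to fit there.

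Below, $\varepsilon$ denotes any quantity of the form $C/C_0+o(1)$, with $C$ independent of $C_0$. If $\rho<1$, then $\rho=C_0\lambda\phi_n\log^4n$. By (F3) and $\phi_{1,n}\le\lambda\phi_n$,
$$
D\log n\le\varepsilon n\rho/\lambda,\qquad D_1\log n\le\varepsilon m\rho\qquad(\text{if }\rho<1). \tag{7}
$$
For every value of $\rho$,
$$
\frac{D\log n}n+\frac{D_1\log m}m\le\varepsilon\rho,\qquad\frac1n\le\varepsilon\gamma^2m\rho\le\frac{\varepsilon\gamma^2n\rho}\lambda. \tag{8}
$$
When $\rho=1$, the first inequality holds because $n,m\to\infty$. The second uses $m\rho\ge m\phi_{1,n}\ge1$.

We also need one consequence of Lemma B.1. Fix at most $n$ points, a constant $w\in[0,1]$, and independent centered variables $\xi_i$ bounded by $3\gamma$. Let $f$ range over either truncated network class, with pseudo-dimension bound $D'$. After division by $3\gamma$, (F4) bounds the entropy by $CD'\log n$ at all radii at least $n^{-2}$. Lemma B.1(b) with $\delta=1/n$ gives
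$$
\mathbb E\sup_f\sum_i\Big\{\xi_i(f(x_i)-w)-\tfrac18(f(x_i)-w)^2\Big\}\le C\gamma^2D'\log n. \tag{9}
$$
The supremum is nonnegative, since the class contains the constant $w$.

**Step 1: the first stage.** Let $E$ be the event that there are at most $n\phi_n$ spikes and that the first coordinates of the covariates are $n^{-3}$-separated. The expected number of spikes is $n\rho\mu\le n\phi_n/20$. Markov's inequality and a union bound give $\mathbb P(E^c)\le1/20+1/n$.

Define $f_i^\circ=y_i$ for $x_i\in S$ and $f_i^\circ=\mu$ otherwise. On $E$, some network in $\mathcal F$ takes these values. To build it, apply Lemma B.4 to the spikes, with $(a,b)=(\lceil\sqrt{n\phi_n}\rceil,1)$ for the wide architecture and the reverse for the deep one. Then add $\mu\mathbf 1\{x^{(1)}\ge\rho\}$. The result fits within (2) for large $c_3,c_4$.

Put
$$u_i=\hat f_A(x_i)-f_i^\circ,\qquad \xi_i=(y_i-\mu)\mathbf 1\{x_i\notin S\}.$$
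Given the covariates, the $\xi_i$ are independent, centered and bounded by $3\gamma$. On $E$, least squares gives $\sum_i(\xi_i-u_i)^2\le\sum_i\xi_i^2+1/n$. Hence
$$
\sum_{i=1}^nu_i^2\le4\sum_{i:x_i\notin S}\big(\xi_iu_i-\tfrac18u_i^2\big)+\frac2n .
$$
If $\rho=1$, the sum on the right is almost surely empty. Otherwise, apply (9) and (7). Together with (8), this gives the first bound in
$$
\mathbb E\Big[\mathbf 1_E\sum_{i=1}^nu_i^2\Big]\le\frac{\varepsilon\gamma^2n\rho}\lambda,\qquad
\mathbb E\Big[\mathbf 1_E\sum_{i\in I}u_i^2\Big]\le\varepsilon\gamma^2m\rho. \tag{10}
$$
The second bound follows from the first and (6), because $E$ and the $u_i$ are determined by $\mathcal D$ and $\Lambda\le\lambda$.

**Step 2: the second stage.** Let $h^\circ=(\gamma-\mu)\mathbf 1_{S^c}$ and $\zeta_i=(y_i-\gamma)\mathbf 1\{x_i\notin S\}$. For $i\in I$, the residual is
$$y_i-\hat f_A(x_i)=h^\circ(x_i)+\zeta_i-u_i .$$
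Given the covariates and labels, these $\zeta_i$ are independent, centered and bounded by $3\gamma$.

A single threshold gate reproduces $h^\circ$ on the sample. With $v_i=\hat h_B(x_i)-h^\circ(x_i)$, least squares therefore gives
$$\sum_{i\in I}(\zeta_i-u_i-v_i)^2\le\sum_{i\in I}(\zeta_i-u_i)^2+1/n .$$
Expanding and using $-2u_iv_i\le2u_i^2+v_i^2/2$, we obtain
$$
\frac14\sum_{i\in I}v_i^2\le2\sum_{i\in I:\,x_i\notin S}\big(\zeta_iv_i-\tfrac18v_i^2\big)+2\sum_{i\in I}u_i^2+\frac1n .
$$
The first sum on the right is again empty if $\rho=1$. By (7)–(10),
$$
\mathbb E\Big[\mathbf 1_E\sum_{i\in I}v_i^2\Big]\le\varepsilon\gamma^2m\rho. \tag{11}
$$

**Step 3: the population error.** Define
$$S_1=\{x\in S:\hat f_A(x)>\gamma/4\},\qquad S_2=\{x\in S:\hat h_B(x)>\gamma/4\}.$$
These sets range over fixed classes that contain the empty set and have VC dimensions at most $D$ and $D_1$. Write $|\cdot|$ for Lebesgue measure. For such a class of dimension at most $D'$, Lemma B.2(a) and (F4), applied to indicators, give
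$$\mathbb E\sup_R\{|R|-2P_N(R)\}\le CD'\log(2N)/N,$$
and the supremum is nonnegative.

A sample point in $S_1$ is either a spike or has $u_i>\gamma/4$. A target sample point in $S_2$ has $v_i>\gamma/4$. Apply the last display to the whole sample for $S_1$, and to the target sample, given the labels, for $S_2$. With $\Omega$ as in Section B.3, (8), (10) and (11) yield
$$
\mathbb E\big[\mathbf 1_E|S_1|\big]\le2\rho\mu+\varepsilon\rho,\qquad
\mathbb E\big[\mathbf 1_{E\cap\Omega}|S_2|\big]\le\varepsilon\rho .
$$
Since $\mu\le1/40$, the sum is at most $\rho/10$ when $C_0$ and $n$ are large. By Markov's inequality, $|S_1\cup S_2|\le\rho/2$ with probability at least
$$1-\tfrac15-\tfrac1{20}-\tfrac1n-\tfrac4m\ge\tfrac12 .$$

On $S\setminus(S_1\cup S_2)$ we have $\hat g_1\le\gamma/2$, whereas $g_1=\gamma$. Hence, with probability at least $1/2$,
$$
\|\hat g_1-g_1\|^2\ge\frac{\gamma^2\rho}8=\frac{\theta^2}{3200\rho}\ge c\max\Big\{\theta^2,\frac\theta{\log^4n}\Big\}.\qquad∎
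$$

### B.6 Proofs of Proposition 3.9 and Corollary 3.10

Take $Y\in\{-1,1\}$ with $|g_k|\le1/2$, so that $\Lambda\le3$. The Kullback–Leibler divergence between two such response laws is at most $4/3$ times the squared difference of their means.

Fix $(p,K)$ with $K\le d$, and divide the cube of the first $K$ coordinates into $j^K$ equal cells. In each cell, place a rescaled copy of a fixed smooth bump, with height $c_0j^{-p}$. For $\omega\in\{0,1\}^{j^K}$, let $f_\omega$ be the sum of the selected bumps. For small $c_0$, these functions belong to each of our composition classes whose constraint set contains $(p,K)$. Each bump has squared norm of order $c_0^2j^{-2p-K}$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if the divergences between neighbouring hypotheses are bounded by a constant, every estimator of $\omega$ has worst-case expected Hamming error at least $cj^K$. This gives squared $L_2$ risk at least $cj^{-2p}$. We apply it to two families.

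- Take $g_1=g_2=f_\omega$, with $(p,K)$ attaining $\phi_n$. The offsets vanish, and neighbouring divergences are $O(nj^{-2p-K})$. Choosing $j=\lceil n^{1/(2p+K)}\rceil$ gives risk at least $c\phi_n$.
- Take $g_1=f_\omega$ and $g_2=-\pi f_\omega/(1-\pi)$, with $(p,K)$ attaining $\phi_{1,n}$. Then $\bar f=0$. Since $\pi+\pi^2/(1-\pi)\le2\pi$, neighbouring divergences are $O(mj^{-2p-K})$. Choosing $j=\lceil m^{1/(2p+K)}\rceil$ gives risk at least $c\phi_{1,n}$.

This proves the proposition.

The upper bound in Corollary 3.10 is Theorem 3.6. For the lower bound, put $\lambda=T_0(\phi_n)/\phi_n\in[1,1/\pi]$. If $\lambda<2$ or $\lambda\phi_n<\phi_{1,n}$, Proposition 3.9 suffices, since its distributions have $T(\alpha)\le3\alpha\le3T_0(\alpha)$.

Otherwise, Theorem 3.8 applies with $\theta=T_0(\phi_n)\ge\phi_{1,n}$. Concavity and monotonicity give $\lambda\min\{\alpha,\phi_n\}\le T_0(\alpha)$, so its distribution satisfies $T\le3T_0$. ∎

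### B.7 Proof of Corollary 3.11

We have $|Y^*|\le A$ and $\mathbb E(Y^*\mid X)=\bar f(X)$, so (4) still holds. Lemma B.3 permits arbitrary perturbations, so (5) holds as well. The proof of Theorem 3.2(i) now applies with $(X,Y^*)$ in place of $(X,Y)$ in the definitions of $\mathcal D$, $\Lambda$ and $T$.

Given $(X,Z)$, each value of $Y^*$ has probability between $1/4$ and $3/4$. Bayes' formula gives $\Lambda\le3\kappa$, and hence $T(\alpha)\le3\kappa\alpha$. The network bound follows from the estimates of $r_n$ and $r_{\ell,n}$ in Section B.4. ∎
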